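# Lower Bounds for the Weighted Barrier Decomposition Algorithm in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Özevin [8] proved that their weighted barrier decomposition algorithm (WBDA) recenters in $O(K(n+\hat n))$ Newton steps after a long-step update. Here $K$ is the number of equally likely scenarios, and $n,\hat n$ are the numbers of first- and second-stage variables. The standard barrier needs only $O(n+K\hat n)$ steps. We show that the product $Kn$ cannot be removed. On a two-stage linear program with $\hat n=O(\ln^2(Kn))$ and data of polynomial magnitude, recentering takes $\Omega(Kn/\ln^2(Kn))$ steps. This holds for exact line search, and for every descent rule with step lengths at most $(K(n-3))^4$. Under the corresponding step rules, WBDA is not polynomial for two scenarios of unequal probability. The proof uses a linear program of polylogarithmic size whose barrier recourse function is almost exactly quadratic. We also examine the moment constant that replaces $K$ in the scenario-independent bound of [8]. If it must hold for all small barrier parameters, then it almost surely equals $K$ for samples from a right-hand side with a conditional density, unless the sampled recourse function is affine.

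**Key Words:** two-stage stochastic programming, interior point methods, weighted barrier, iteration lower bounds, extended formulations

## 1. Introduction

Zhao [17] introduced a barrier decomposition algorithm (BDA) for two-stage stochastic linear programs (TSSLP). It eliminates the second-stage variables by solving one centering problem per scenario, and applies Newton's method to the remaining first-stage function. Its long-step version reduces the barrier parameter from $\mu_{\rm init}$ to $\epsilon$ in $O((n+K\hat n)\ln(\mu_{\rm init}/\epsilon))$ Newton steps.

Mehrotra and Özevin [9] obtained better computational results by multiplying each second-stage barrier by the probability of its scenario. They analyzed this algorithm, WBDA, in [8]. For equally likely scenarios their long-step and short-step bounds are

$$O\big(K(n+\hat n)\ln(\mu_{\rm init}/\epsilon)\big)\quad\text{and}\quad O\big(\sqrt{K(n+\hat n)}\,\ln(\mu_{\rm init}/\epsilon)\big).\tag{1.1}$$

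Under a probabilistic assumption, $K$ can be replaced by a moment constant $\tilde K$. The method that performed better thus has the weaker guarantee, and one may suspect that the product $Kn$ comes only from the analysis.

We show that it comes from the algorithm. In our test problem one scenario has probability $\pi$ and a large recourse cost. Put $\nu=(n-3)/\pi$. The second stage has $O(\ln^2\nu)$ variables. Starting from a centered point, long-step WBDA needs $\Omega(\nu/\ln^2\nu)$ Newton steps per update. The step lengths may come from exact line search, or from any descent rule with step lengths at most $\nu^4$. This has three consequences.

1. For $\pi=1/K$, the long-step bound in (1.1) is attained up to a polylogarithmic factor. For $n=K$, the count is almost quadratic in the total number of variables.
2. For two scenarios, $n=4$ and $\pi=2^{-j}$, the input has length polynomial in $j$, but WBDA takes $\Omega(2^j/j)$ steps.
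3. On the same problems BDA needs $O(n+\ln^2\nu)$ steps per update. Weighting can therefore slow the method by a factor of almost $1/\pi$.

Several lower bounds for interior point methods are related to ours. Powell [14] showed on a polygon that Karmarkar's algorithm can take a number of steps linear in the number of inequalities. The idea of trapping iterates near a curved boundary goes back to that example. Todd and Ye [15] proved a cube-root bound for long-step primal-dual methods. Neither bound is superlinear in the number of inequalities, so neither can separate $Kn$ from $n+K\hat n$.

The closest results on weights are the redundant Klee–Minty cubes [5; 11]. Repeating an inequality amounts to weighting it, and these cubes bend the central path a number of times close to the square root of the total weight. A bound close to the total weight itself needs another argument, since short steps trace the path at the square-root rate. The exponential bounds of [1; 2; 7] concern strong polynomiality and use coefficients of exponential bit length.

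Our argument examines the Newton direction. Near a parabola that carries little barrier weight, this direction is almost tangent. A step of horizontal length $\Delta$ then loses about $\Delta^2$ of the height above the parabola, and little height is available. To realize this with few linear inequalities, we start from the folding construction of Ben-Tal and Nemirovski [4]; related constructions for the square function appear in [3; 16]. These constructions approximate a set or a function, whereas we must control derivatives of a barrier. Our main technical result is that repeating each fold logarithmically many times makes the corners almost invisible to the partially minimized barrier.

Section 2 describes the algorithm and the test problem. Section 3 analyzes the repeated folds. Section 4 computes the Newton system and locates the centered points. Section 5 proves the iteration bounds. Section 6 shows how restrictive the probabilistic assumption is.

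## 2. The Weighted Barrier Formulation and the Test Problem

### 2.1 Assumptions and Notation

A TSSLP minimizes $\tilde\eta(x):=c^Tx+E[\tilde\rho^\xi(x)]$ subject to $Ax=b$, $x\in\mathbb R^n_+$, where

$$\tilde\rho^\xi(x):=\min\{{p^\xi}^Ty \mid W^\xi y=h^\xi-T^\xi x,\ y\in\mathbb R^{\hat n}_+\}.$$

We use the assumptions of [8] in the following form.

**A1** $A$ and all $W^\xi$ have full row rank.

**A2** $\mathcal P_o:=\{x>0\mid Ax=b\}$ is nonempty and bounded.

**A3** There are $\iota,\tilde\iota>0$ such that, for all $\xi$ and $x\in\mathcal P_o$, the second-stage feasible set lies in $\{\|y\|\le\tilde\iota\}$ and contains a point $y\ge e/\iota$.

Here $e$ is the vector of ones. The wording of [8] also asks for bounded dual sets. We omit this, because a bounded primal set makes the dual strictly feasible and unbounded.

Let $\rho^\xi(\mu,x)$ be the second-stage optimal value after adding $-\mu\sum_j\ln y_j$ to the objective. The weighted barrier function is

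$$\eta(\mu,x):=c^Tx-\mu\sum_i\ln x_i+E[\rho^\xi(\mu,x)].$$

For finite support with probabilities $\pi^i$, BDA uses $\sum_i\pi^i\rho^i(\mu/\pi^i,x)$ in place of the expectation.

We use two standard facts. First, $\phi=\rho^\xi(\mu,\cdot)/\mu$ is self-concordant: it is convex and $|\phi'''|\le2(\phi'')^{3/2}$ on every line [13; 17; 8, Lemma 6.1]. Hence $\eta/(\pi_{\min}\mu)$ is self-concordant, where $\pi_{\min}$ is the least probability. Second, at a point with Newton decrement $\delta<1$, this last function exceeds its minimum by at most $-\delta-\ln(1-\delta)$ [12, Section 4.1].

### 2.2 The Algorithm and Its Step Lengths

Let $d(\mu,x)$ be the Newton direction of $\eta(\mu,\cdot)$ on $\{Ax=b\}$. We call $x$ *$\mu$-centered* if

$$\left(\frac{d^T\nabla^2\eta(\mu,x)\,d}{\pi_{\min}\,\mu}\right)^{1/2}\le\frac16 .\tag{2.1}$$

For $\pi_{\min}=1/K$, this is the proximity measure of [8, Lemma 8.1].

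WBDA starts at a $\mu_{\rm init}$-centered point. An *outer iteration* replaces $\mu$ by $\gamma\mu$, with $0<\gamma<1$, and takes Newton steps until the point is centered. The algorithm stops at a centered point with $\mu\le\epsilon$. In the long-step version, $\gamma$ is a constant.

We call a sequence of steps $x_{k+1}=x_k+\theta_kd(\mu_k,x_k)$ *admissible* if it satisfies one of the following.

**S1** For every $k$, $0\le\theta_k\le1/\epsilon$ and $\eta(\mu_k,x_{k+1})\le\eta(\mu_k,x_k)$.

**S2** For every $k$, $\theta_k$ minimizes $\eta(\mu_k,\cdot)$ along the Newton direction.

S1 includes the damped steps and the short-step unit steps of [8], as well as backtracking from a unit step. It also allows step lengths chosen with full knowledge of the problem.

### 2.3 The Test Problem

Fix $n\ge4$ and $\pi\in(0,1/2]$, and put $\nu:=(n-3)/\pi$. Choose an integer $m$ with $\epsilon:=2^{-m}\le\nu^{-3}$, and set

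$$D:=3m,\qquad B:=100D,\qquad L:=B(D+1),\qquad M:=\epsilon^{-5}.$$

**First stage.** There are two free coordinates, $z\in[0,\frac12]$ and $t\in[-1,1]$, and the cost is $t$. In standard form, the $n$ nonnegative variables are $n-3$ copies of $z$, together with $\frac12-z$, $1+t$ and $1-t$. Newton's method is affine invariant, so we identify $x$ with $(z,t)$.

**Folds.** Let $h_1,\dots,h_L$ consist of $B$ copies of $1$, then $B$ copies of $\frac12$, and so on down to $2^{-D}$. We call each constant stretch a *block*. For $y\in\mathbb R^L$, define

$$u_1:=z,\qquad u_{j+1}:=y_j-h_j,\qquad q_j:=y_j^2-u_j^2,\qquad \ell(y):=\sum_{j=1}^L(2h_jy_j-h_j^2).$$

Since $2h_jy_j-h_j^2=y_j^2-u_{j+1}^2$, we have

$$\ell(y)=z^2+\sum_jq_j-u_{L+1}^2.\tag{2.2}$$

Suppose that $y_j\ge|u_j|$ for all $j$. For odd $j$, terms $j$ and $j+1$ of $\ell$ add up to

$$2h_j(y_j+y_{j+1}-h_j)\ge0.\tag{2.3}$$

In particular, $\ell(y)\ge0$.

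**Second stage.** With probability $\pi$, the recourse problem is

$$\min\{Ma\mid y_j\ge|u_j|\ (1\le j\le L),\ \ \ell(y)+r-a=t,\ \ r\ge0,\ \ 0\le a\le4\}.\tag{2.4}$$

Its $\hat n:=2L+3$ nonnegative variables are $y_j\pm u_j$, $r$, $a$ and $4-a$.

The remaining probability goes to *idle* scenarios, which solve (2.4) with $(z,t)$ replaced by $(0,0)$. We use either one idle scenario or, when $\pi=1/K$, $K-1$ equally likely ones. In both cases $\pi_{\min}=\pi$. Idle scenarios have recourse value zero. They add to $\eta$ only a function of $\mu$, which we drop.

A1 and A2 are immediate. For A3, note that $\ell(y)\le5$. By (2.3), all second-stage variables are therefore at most $V:=2^{D+3}$. Define $\hat y>0$ recursively by $q_j=1/(4L)$. Then

$$\ell(\hat y)\le z^2+\tfrac14,\qquad \hat y_j\pm u_j\ge1/(4LV),\tag{2.5}$$

and the choice $a=2$ gives $r\ge\frac12$. Thus A3 holds.

The optimal value of the test problem is zero. Indeed, $t+\pi Ma\ge t+a=\ell(y)+r\ge0$, with equality at $z=t=0$, $y_j=|u_j|$.

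## 3. A Linear Program with a Nearly Quadratic Barrier Recourse Function

For $\sigma>0$, let

$$\Phi(\sigma,z):=\min\Big\{\ell(y)-\sigma\sum_j\ln q_j\ \Big|\ y_j>|u_j|,\ 1\le j\le L\Big\}.\tag{3.1}$$

Since $q_j=(y_j+u_j)(y_j-u_j)$, this is the centering problem of a linear program with $2L$ inequalities. Let $\tau(\sigma,z)$ be the value of $\ell$ at its unique minimizer. Subscripts $z$, $t$ and $\sigma$ denote partial derivatives.

The envelope theorem gives $\tau=\Phi-\sigma\Phi_\sigma$. Taking $y_j=|u_j|$ in (2.2) shows that the linear program has value at most $z^2$. The duality gap at the center is $2L\sigma$, so

$$0\le\tau\le z^2+2L\sigma.\tag{3.2}$$

### 3.1 Derivatives with respect to $\sigma$

Let $\bar y\in\mathbb R^{2L}$ list the numbers $y_j\pm u_j$ at the minimizer, and let $s=\sigma/\bar y$ be the dual slacks. Products and quotients of vectors are componentwise, and primes here denote derivatives in $\sigma$.

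The derivatives of $\bar y$ lie in a fixed subspace, and those of $s$ lie in its orthogonal complement. Differentiating $\bar ys=\sigma e$ gives

$$\frac{\bar y'}{\bar y}+\frac{s'}s=\frac e\sigma,\qquad \frac{\bar y''}{\bar y}+\frac{s''}s=-2\,\frac{\bar y'}{\bar y}\,\frac{s'}s .$$

In each equation the two summands on the left are orthogonal. Since $\tau_\sigma=s^T\bar y'=\sigma^2\|\bar y'/\bar y\|^2$, we obtain

$$0\le\tau_\sigma\le2L,\qquad \|s''/s\|\le2\,\|\bar y'/\bar y\|\,\|s'/s\|\le2L/\sigma^2.\tag{3.3}$$

### 3.2 Approximation of the Parabola

**Theorem 3.1** *Let $|z|\le\frac12$ and $4^{-D}\le\sigma\le\frac12$. Then*

$$|\Phi_{z\sigma}|\le\tfrac12,\qquad|\tau_z-2z|\le\sigma,\qquad0\le\Phi_{zz}\le7.$$

*Moreover, $\tau\ge z^2-\sigma/2$ for $|z|\le\frac12$ and all $\sigma\ge4^{-D}$.*

The proof rests on the following lemma, in which the repetition of the folds is used.

**Lemma 3.1** *Let $|z|\le\frac12$ and $4^{-D}\le\sigma\le1$. At the minimizer of (3.1), we have $\sigma y_1/q_1\le4$ and*

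$$|\Phi_z-2z|\le8\,(4/5)^{B/2}\le2^{3-16D}.$$

**Proof.** Put $v_j:=\sigma u_j/q_j$ and $w_j:=\sigma y_j/q_j$ for $j\le L$, and put $v_{L+1}:=0$. The optimality conditions and the envelope theorem give

$$v_{j+1}=w_j-h_j,\qquad\Phi_z=2v_1.$$

Thus $(v,w)$ obeys the same recursion as $(u,y)$, and we must bound $v_1-u_1$.

Let $P_j:=u_jv_j\ge0$. Then $y_jw_j=P_j+\sigma$. Also,

$$v_j-u_j=(\sigma/q_j-1)u_j,\qquad v_{j+1}-u_{j+1}=w_j-y_j=(\sigma/q_j-1)y_j.$$

Consequently,

$$(v_j-u_j)^2=\frac{P_j}{P_j+\sigma}\,(v_{j+1}-u_{j+1})^2.\tag{3.4}$$

We show that many of these factors are at most $4/5$. Expanding $P_{j+1}=(y_j-h_j)(w_j-h_j)$ and using $y_j+w_j\ge2\sqrt{y_jw_j}$ gives

$$0\le P_{j+1}=P_j+\sigma+h_j^2-h_j(y_j+w_j)\le\big(\sqrt{P_j+\sigma}-h_j\big)^2.\tag{3.5}$$

For $j=1$, this yields $w_1\le P_1+2\le w_1/2+2$. Hence $w_1\le4$ and $P_1\le2$.

In a block with $h_j^2\ge\sigma$, (3.5) gives the implications

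$$P_j\le4h_j^2\ \Rightarrow\ P_{j+1}\le2h_j^2,\qquad\qquad P_j\le2h_j^2\ \Rightarrow\ P_{j+1}\le h_j^2.$$

Suppose that such a block begins with $P_j\le4h_j^2$. Then $P_j\le h_j^2$ from its third index on, and the next block also begins with $P_j\le4h_j^2$. The first block begins in this way. By induction, so does every block with $h_j^2\ge\sigma$.

Choose the block whose value $h$ satisfies $\sigma\le h^2<4\sigma$, and let $J$ be its last index. At $B-2$ of its indices, the factor in (3.4) is at most $4/5$. All other factors are at most $1$. By (3.5),

$$|v_{J+1}-u_{J+1}|\le y_J+w_J\le3h\le3.$$

Therefore $|\Phi_z-2z|=2|v_1-u_1|\le6(4/5)^{(B-2)/2}\le8(4/5)^{B/2}$. Finally, $(4/5)^{50}<2^{-16}$. □

**Proof of Theorem 3.1.** Put $E_0:=2^{3-16D}$. The derivative $\Phi_z$ is the difference of the two dual slacks $\sigma/(y_1\mp z)$, whose sum is $2w_1\le8$. By (3.3), $|\Phi_{z\sigma\sigma}|\le16L/\sigma^2$ on $[4^{-D},1]$.

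Apply Taylor's formula to $\Phi_z$ on $[\sigma,\sigma+\Delta]$, with $\Delta=\sigma^2/(32L)$. Together with Lemma 3.1, it gives

$$|\Phi_{z\sigma}|\le\frac{2E_0}\Delta+\frac{8L\Delta}{\sigma^2}\le2^{9-12D}L+\frac14\le\frac12.$$

Since $\tau_z=\Phi_z-\sigma\Phi_{z\sigma}$, it follows that $|\tau_z-2z|\le E_0+\sigma/2\le\sigma$. Integrating from $z=0$, where $\tau\ge0$, gives $\tau\ge z^2-\sigma/2$. For $\sigma>\frac12$, this inequality follows directly from $\tau\ge0$.

It remains to bound $\Phi_{zz}$. Integrating the self-concordance inequality for $\phi=\Phi(\sigma,\cdot)/\sigma$ gives

$$|\phi'(z+\Delta)-\phi'(z)|\ge\frac{|\Delta|\,\phi''(z)}{1+|\Delta|\sqrt{\phi''(z)}}.$$

Take $|\Delta|=\sqrt\sigma/2$, with the sign chosen so that $|z+\Delta|\le\frac12$. By Lemma 3.1,

$$\frac{\Phi_{zz}}{1+\frac12\sqrt{\Phi_{zz}}}\le2+\frac{2E_0}{|\Delta|}\le3.$$

Hence $\Phi_{zz}\le7$. □

## 4. Properties of the Weighted Barrier Function

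Throughout this section, assume $\nu\ge1000\hat n$ and $\epsilon\le\mu\le\nu^{-3}$. In particular, $\nu\ge10^7$. Put

$$\hat\mu:=\pi\mu,\qquad\bar z(\mu):=\sqrt{(n-3)\mu/2}.$$

We will often use

$$\hat\mu=2\bar z(\mu)^2/\nu,\qquad\mu\le2\bar z(\mu)^2,\qquad\bar z(\mu)\le1/\nu,\qquad1/\pi\le\nu.$$

### 4.1 The Gradient and Hessian

Write $\eta=g+\pi\rho$, where $\rho$ is the barrier value of (2.4) and

$$g:=t-\mu\big[(n-3)\ln z+\ln(\tfrac12-z)+\ln(1+t)+\ln(1-t)\big].$$

Let $(y,r,a)$ be the second-stage center, and put $\sigma:=r$. Its optimality conditions say that $y$ solves (3.1) and that

$$\frac M\mu=\frac1\sigma+\frac1a-\frac1{4-a},\qquad t=\tau(\sigma,z)+\sigma-a.\tag{4.1}$$

The first equation defines $a$ as a function of $\sigma$, with $0<-da/d\sigma\le a^2/\sigma^2$. By (3.3),

$$\chi:=\tau_\sigma+1-\frac{da}{d\sigma}\in\Big[1,\ 2L+1+\frac{a^2}{\sigma^2}\Big].\tag{4.2}$$

At a given point, put

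$$\lambda:=\hat\mu/\sigma,\qquad\kappa:=\tau_z,\qquad e_1:=(1,\kappa),\qquad e_2:=(0,1).$$

By (4.1), the derivative of $\sigma$ is $0$ along $e_1$ and $1/\chi$ along $e_2$. The envelope theorem gives $\pi\nabla\rho=(\hat\mu/\sigma)(\Phi_z,-1)$. Therefore

$$G:=\nabla\eta^Te_1=g_z+\kappa g_t+\hat\mu\Phi_{z\sigma},\qquad\nabla\eta^Te_2=g_t-\lambda.\tag{4.3}$$

The entries $H_{ij}:=e_i^T\nabla^2\eta\,e_j$ are

$$H_{11}=g_{zz}+\kappa^2g_{tt}+\lambda\Phi_{zz},\qquad H_{12}=\kappa g_{tt},\qquad H_{22}=g_{tt}+\frac\lambda{\chi\sigma}.\tag{4.4}$$

If $|t|\le\frac12$, then $|g_t-1|\le2\mu$ and $0<g_{tt}\le5\mu$. If also $4^{-D}\le\sigma\le\frac12$, Theorem 3.1 gives

$$G=2z-\frac{2\bar z(\mu)^2}z+\frac\mu{\frac12-z}+R,\qquad|R|\le2\sigma+3\mu.\tag{4.5}$$

### 4.2 A Level Set and the Centered Points

Define $\bar\eta:=\eta+\mu(n\ln2+\pi\hat n\ln V)$. First-stage variables are at most $2$, and second-stage variables are at most $V$, so this shift makes every barrier term nonnegative. Hence $\bar\eta$ is nondecreasing in $\mu$, and $\bar\eta\ge t+\pi Ma$.

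We call $(\mu,x)$ *regular* if $\bar\eta(\mu,x)\le2$. We measure the height of $x$ above the parabola by

$$S(x):=t-z^2+\bar a,\qquad\text{where }\bar a:=\frac3{\pi M}\le\epsilon^4.$$

**Lemma 4.1** *If $(\mu,x)$ is regular, then $a\le\bar a$, $\sigma\ge\epsilon/M=4^{-D}$, and*

$$\sigma/2\le S(x)\le(2L+1)\sigma+\bar a.$$

**Proof.** The first claim follows from $\pi Ma-1\le\bar\eta\le2$. Since $a\le2$, (4.1) gives $1/\sigma\le M/\mu$, which proves the second. Finally, $S=(\tau-z^2)+\sigma+(\bar a-a)$. Apply (3.2) and Theorem 3.1. □

**Lemma 4.2** *If $x$ is $\mu$-centered, then $(\mu,x)$ is regular and*

$$\hat\mu/2\le\sigma\le2\hat\mu,\qquad|z-\bar z(\mu)|\le\bar z(\mu)/\sqrt\nu.$$

**Proof.** Evaluate the barrier objective at $z=\frac14$, $t=\frac12$, $y=\hat y$ and $a=1/M$. By (2.5),

$$\min_x\bar\eta\le\tfrac12+\pi+\mu\big[n\ln8+\hat n\ln(4LV^2M)\big]\le1+1/\nu.$$

Here we used $n\le\nu$ and $\ln(4LV^2M)\le\hat n\le\nu/1000$. By Section 2.1, a centered point exceeds the minimum by at most $\hat\mu$. It is therefore regular.

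By (2.1) and the Cauchy–Schwarz inequality,

$$|\nabla\eta^Te_i|\le\tfrac16\sqrt{\hat\mu H_{ii}},\qquad i=1,2.\tag{4.6}$$

Consider $i=2$. Since $t\ge-a\ge-\frac12$, we have $g_t\ge1-2\mu+\mu/(1-t)$, and so

$$\sqrt{\hat\mu g_{tt}}\le\frac{\mu}{1-t}+2\mu\le g_t.$$

Thus $|g_t-\lambda|\le(g_t+\lambda)/6$, that is, $\frac57\le\lambda/g_t\le\frac75$. It follows that $\lambda\ge\frac12$ and $\sigma\le2\hat\mu$. By (3.2) and (4.1), $t\le\frac14+2\hat n\hat\mu\le\frac12$. Hence $g_t\le1+2\mu$ and $\lambda\le2$, which gives $\sigma\ge\hat\mu/2$.

Now consider $i=1$. Write $\bar z=\bar z(\mu)$, $\Delta=\bar z/\sqrt\nu$ and $\psi=\mu/(\frac12-z)$. Note that $\mu\le\Delta/100$ and $|R|\le5\mu$. Since $\kappa^2g_{tt}+\lambda\Phi_{zz}\le15$, we have

$$\sqrt{\hat\mu H_{11}}\le2\Delta\bar z/z+\psi+6\Delta.$$

Then (4.5) and (4.6) give

$$\Big|2z-\frac{2\bar z^2}z+\psi\Big|\le\frac{\Delta\bar z}{3z}+\frac\psi6+\Delta+5\mu.$$

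If $z>\bar z+\Delta$, the left side is at least $2\Delta+\psi$, which exceeds the right side. If $z<\bar z-\Delta$, then $\psi\le4\mu$, and the left side is at least $2\Delta\bar z/z-4\mu$. This also exceeds the right side. □

## 5. Lower Bounds for the Weighted Barrier Algorithms

The main theorem allows the barrier parameter to be reduced further after any Newton step. It therefore does not depend on how the algorithm tests for recentering.

**Theorem 5.1** *Consider the test problem of Section 2.3. Let $0<\gamma<1$, and suppose that*

$$N:=\frac{(1-\gamma)^2\,\nu}{1000\,\hat n}\ge1.$$

*Let $x_0$ be $\bar\mu$-centered, where $\bar\mu\le\nu^{-3}$. Let $x_1,x_2,\dots$ be generated by admissible steps with parameters $\gamma\bar\mu\ge\mu_0\ge\mu_1\ge\dots\ge\epsilon$. Then, for every $k\le N$:*

*(i) the objective error of $x_k$ is at least $(n-3)\bar\mu/3$;*

*(ii) $x_k$ is not $\mu$-centered for any $\mu\in[\epsilon,\gamma\bar\mu]$.*

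In the corollaries, $\nu$ is sufficiently large, $m=\lceil4\log_2\nu\rceil$ and $\mu_{\rm init}=\nu^{-3}$. Thus $\hat n=\Theta(\ln^2\nu)$, $\ln(\mu_{\rm init}/\epsilon)=\Theta(\ln\nu)$, and all data have magnitude $\nu^{O(1)}$.

**Corollary 5.1** *Fix $\gamma\in(0,1)$. With admissible steps, long-step WBDA takes $\Omega(\nu/\ln^2\nu)$ Newton steps in every outer iteration except possibly the last. In particular:*

*(i) For $K$ equally likely scenarios, the total number of steps is*

$$\Omega\Big(\frac{Kn}{\ln^2(Kn)}\,\ln\frac{\mu_{\rm init}}\epsilon\Big).$$

*(ii) For two scenarios, $n=4$ and $\pi=2^{-j}$, the input has length polynomial in $j$, and the total is $\Omega(2^j/j)$.*

*From its own centered starting point, long-step BDA takes $O((n+\ln^2\nu)\ln(\mu_{\rm init}/\epsilon))$ steps on the same problems. In case (ii), this is $O(j^3)$.*

**Corollary 5.2** *Fix $\gamma_0\in(0,1)$. Suppose that WBDA uses admissible steps and chooses each reduction factor freely in $[\gamma_0,1)$. Then it computes*

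$$\Omega\Big(\frac{\sqrt\nu}{\ln\nu}\,\ln\frac{\mu_{\rm init}}\epsilon\Big)$$

*Newton directions, counting those used in the test (2.1).*

The square-root order in Corollary 5.2 is what [5; 11] would lead one to expect. We include it because it shows that a single family nearly attains both bounds in (1.1).

### 5.1 The Effect of One Newton Step

Assume the hypotheses of Theorem 5.1. Put $\zeta:=1-\gamma$ and $\bar z:=\bar z(\bar\mu)$. Since $\zeta^2\nu\ge1000\hat n$, Section 4 applies. We will show that the iterates remain in the set

$$\mathcal W:=\big\{x\ \big|\ |z-\bar z|\le\zeta\bar z/8,\ \ S(x)\le5\hat n\bar z^2/\nu\big\}.$$

Let $x\in\mathcal W$, and let $(\mu,x)$ be regular with $\epsilon\le\mu\le\gamma\bar\mu$. By Lemma 4.1, both $\sigma$ and $\bar a$ are at most $\bar z^2/100$, and $|t|\le\frac12$. In (4.5), we have

$$2z-\frac{2\bar z(\mu)^2}z\ge2z-\frac{2\gamma\bar z^2}z\ge\frac32\zeta\bar z,\qquad|R|\le7\bar z^2\le\frac12\zeta\bar z.$$

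Also $z^2\ge\gamma\bar z^2$, so $g_{zz}\le2+16\mu$. Together with Theorem 3.1, these estimates give

$$\zeta\bar z\le G\le3\bar z,\qquad0<\kappa\le3\bar z,\qquad H_{11}\le\tfrac52+7\lambda.\tag{5.1}$$

**Lemma 5.1** *Let $(\mu,x)$ be as above. Let $x^+=x+\theta d(\mu,x)$ with $\theta\ge0$, and put $\Delta=z^+-z$. If $\theta\le1/\epsilon$ or $a\le\sigma$, then*

$$S(x^+)+\frac{\Delta^2}2\le S(x)+\frac{\hat n\bar z^2}{4N\nu}.$$

**Proof.** Write $d=-\alpha e_1+\omega e_2$. By (4.3) and (4.4), the Newton equations are

$$H_{11}\alpha=G+H_{12}\omega,\qquad H_{22}\omega=\lambda-g_t+H_{12}\alpha.$$

Put $\Gamma:=0$ if $a\le\sigma$, and $\Gamma:=a^2/\sigma$ otherwise. We first show that $d$ gains little height:

$$\nabla S^Td\le\Lambda|\alpha|+\Gamma,\qquad\text{where }\Lambda:=\frac{22\,\hat n\bar z}{\zeta\nu}.\tag{5.2}$$

By Theorem 3.1,

$$\nabla S^Td=\omega+(2z-\kappa)\alpha\le\omega+\sigma|\alpha|\le\omega+\bar z|\alpha|/\nu.$$

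This proves (5.2) if $\omega\le0$. Suppose that $\omega>0$. Since $H_{12}>0$, we have $\alpha\ge G/H_{11}>0$. Since $H_{22}\ge\lambda/(\chi\sigma)$,

$$\omega\le\frac{\chi\sigma}\lambda\max\{\lambda-g_t,0\}+\frac{\chi\sigma^2H_{12}}{\hat\mu}\,\alpha.\tag{5.3}$$

The first term vanishes unless $\lambda>g_t\ge0.9$. In that case, (5.1) gives $H_{11}\le10\lambda$, and so

$$\alpha\ge\frac{\zeta\bar z\,\sigma}{10\hat\mu}\ge\frac{\zeta\nu\sigma}{20\bar z}.$$

By (4.2), the first term is then at most

$$\chi\sigma\le\hat n\sigma+\Gamma\le\frac{20\,\hat n\bar z}{\zeta\nu}\,\alpha+\Gamma.$$

For the second term in (5.3), note that $\chi\sigma^2\le\hat n\sigma^2+a^2\le\hat n\bar z^4$ and $H_{12}/\hat\mu\le15\bar z\nu$. Since $\bar z\le1/\nu$, this term is at most $\hat n\bar z\alpha/\nu$. This proves (5.2).

The function $S$ is quadratic and $\Delta=-\theta\alpha$. Hence

$$S(x^+)-S(x)=\theta\nabla S^Td-\Delta^2\le\Lambda|\Delta|+\theta\Gamma-\Delta^2\le\frac{\Lambda^2}2+\theta\Gamma-\frac{\Delta^2}2.$$

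If $\Gamma\ne0$, then $\theta\le1/\epsilon$, and Lemma 4.1 gives

$$\theta\Gamma\le\frac{\bar a^2M}{\epsilon^2}\le9\nu^2\epsilon^3\le\frac{\bar z^2}{\nu^2}.$$

The last step uses $\bar z^2\ge\epsilon/2$ and $\epsilon\le\nu^{-3}$. In either case,

$$\frac{\Lambda^2}2+\theta\Gamma\le\frac{250\,\hat n^2\bar z^2}{\zeta^2\nu^2}=\frac{\hat n\bar z^2}{4N\nu}.\qquad\square$$

Exact line search comes with no prior bound on $\theta$. The next lemma will let us verify the alternative condition $a\le\sigma$.

**Lemma 5.2** *Let $\epsilon\le\mu\le\gamma\bar\mu$, and let $x^+\in\mathcal W$ result from an exact line search from $x$. Suppose that $(\mu,x)$ and $(\mu,x^+)$ are regular. Then*

$$\frac1{S(x^+)}\le\frac1{S(x)}+\frac1{\hat\mu^2}.$$

**Proof.** Write $S=S(x)$ and $S^+=S(x^+)$. We may assume $S^+<S$. In this proof, $\sigma,\lambda,\kappa,G,g_t$ and $e_1$ are evaluated at $x^+$.

If $\lambda\le4$, then $S^+\ge\sigma/2\ge\hat\mu/8\ge\hat\mu^2$, and the claim follows.

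Otherwise $\lambda-g_t\ge\lambda/2$. Write $x^+-x=\Delta e_1+\omega e_2$. Exactness gives $G\Delta=(\lambda-g_t)\omega$, so (5.1) yields $|\omega|\le6\bar z\sigma|\Delta|/\hat\mu$. The definition of $S$ gives

$$S-S^++\Delta^2=-\omega+(2z^+-\kappa)\Delta\le\Big(\frac{6\bar z}{\hat\mu}+1\Big)\sigma|\Delta|\le\frac{2S^+|\Delta|}{\hat\mu}.$$

Completing the square in $|\Delta|$, we get $S-S^+\le(S^+/\hat\mu)^2$. Divide by $SS^+$ and use $S^+<S$. □

### 5.2 Proofs of the Iteration Bounds

**Proof of Theorem 5.1.** By Lemma 4.2, $(\bar\mu,x_0)$ is regular. Neither an admissible step nor a reduction of $\mu$ increases $\bar\eta$. Hence all pairs $(\mu_k,x_k)$ and $(\mu_k,x_{k+1})$ are regular, and $S(x_k)>0$ for every $k$.

Put $\Delta_i=z_{i+1}-z_i$. We prove by induction on $k\le N$ that

$$S(x_k)+\frac12\sum_{i<k}\Delta_i^2\le\Big(4+\frac k{4N}\Big)\frac{\hat n\bar z^2}\nu.\tag{5.4}$$

Under S2, we also prove that

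$$\frac1{S(x_k)}\le\frac{k+1}{(\pi\epsilon)^2}.\tag{5.5}$$

Both claims hold for $k=0$, because Lemmas 4.1 and 4.2 give

$$\pi\bar\mu/4\le S(x_0)\le2\hat n\pi\bar\mu=4\hat n\bar z^2/\nu.$$

Observe that (5.4) implies $x_k\in\mathcal W$. The height bound is clear. By the Cauchy–Schwarz inequality,

$$|z_k-z_0|^2\le k\sum_{i<k}\Delta_i^2\le\frac{10N\hat n\bar z^2}\nu=\frac{\zeta^2\bar z^2}{100}.$$

Also, $|z_0-\bar z|\le\bar z/\sqrt\nu\le\zeta\bar z/40$. Thus $|z_k-\bar z|\le\zeta\bar z/8$.

Now suppose that the claims hold for $k$ and that $k+1\le N$. Under S1, Lemma 5.1 gives (5.4) for $k+1$.

Under S2, (5.5) gives $S(x_k)\ge\epsilon^2/\nu^3\ge\epsilon^3$. If $a>\sigma$ held at $(\mu_k,x_k)$, then (4.1) would give $\sigma\le2\mu_k/M\le2\epsilon^5$. Lemma 4.1 would then give

$$S(x_k)\le2\hat n\epsilon^5+\epsilon^4<\epsilon^3,$$

a contradiction. So $a\le\sigma$, and Lemma 5.1 again gives (5.4) for $k+1$. Hence $x_{k+1}\in\mathcal W$, and Lemma 5.2 gives (5.5) for $k+1$. This completes the induction.

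For (i), the optimal value is zero, and

$$\tilde\eta(x_k)\ge t_k>z_k^2-\bar a\ge\Big(\frac{49}{64}-\frac1{100}\Big)\bar z^2\ge\frac{(n-3)\bar\mu}3.$$

For (ii), let $\mu\in[\epsilon,\gamma\bar\mu]$. By Lemma 4.2, a $\mu$-centered point satisfies

$$z\le\sqrt\gamma\,(1+\zeta/40)\,\bar z<(1-\zeta/8)\,\bar z.$$

It therefore lies outside $\mathcal W$. □

**Proof of Corollary 5.1.** Every outer iteration starts at a centered point, and all but the last use a parameter above $\epsilon$. By Theorem 5.1(ii), each of these takes more than $N=\Omega(\nu/\ln^2\nu)$ steps. There are $\Theta(\ln(\mu_{\rm init}/\epsilon))$ of them.

In case (i), $Kn/4\le\nu\le Kn$. In case (ii), there are $O(j^2)$ variables, and each coefficient has $O(j)$ bits.

For BDA, the idle scenarios add only terms independent of $x$. Its iterates are those of a one-scenario problem, so the bound of [17] applies with $K=1$. □

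**Proof of Corollary 5.2.** Let $N_i$ be the value of $N$ for the factor $\gamma_i$ used in outer iteration $i$. Except possibly in the last iteration, the number of directions computed is at least

$$\max\{1,N_i\}\ge\sqrt{N_i}=(1-\gamma_i)\sqrt{\frac{\nu}{1000\hat n}}.$$

Sum over $i$, using $1-\gamma_i\ge\gamma_0\ln(1/\gamma_i)$. □

The algorithm listing in [8, Section 2.4] omits the factor $1/\pi_{\min}$ from the test (2.1). This weaker test does not avoid the difficulty. Under the hypotheses of Theorem 5.1, a run either takes more than $N$ steps or ends with error at least $(n-3)\bar\mu/3$, even if its parameter has reached $\epsilon$.

## 6. The Probabilistic Assumption

The assumption of a self-concordant random matrix enters the analysis of [8] through its inequality (6.16):

$$E\big[(H^\xi)^{3/2}\big]\le\tilde K^{1/2}\big(E[H^\xi]\big)^{3/2}<\infty,\qquad H^\xi:=d^T\nabla_x^2\rho^\xi(\mu,x)\,d.\tag{6.1}$$

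For finite support, every nonnegative random variable satisfies $H^\xi\le E[H^\xi]/\pi_{\min}$. Hence the assumption always holds with $\tilde K=1/\pi_{\min}$.

Corollary 5.1 therefore shows that the long-step bound $O(\tilde K(n+\hat n)\ln(\mu_{\rm init}/\epsilon))$, given in the introduction of [8], is also nearly attained. The statement of [8, Theorem 8.2] prints a square root in this bound. That form, evidently a misprint, cannot hold.

We now ask when a much smaller $\tilde K$ is available. Call $\tilde K$ *uniform* if, for some $\mu^*>0$, (6.1) holds for all $\mu\le\mu^*$, all $x\in\mathcal P_o$ and all $d$ with $Ad=0$.

**Theorem 6.1** *Consider any TSSLP satisfying A1–A3 with $E\|p^\xi\|<\infty$.*

*(i) Let $\tilde K$ be uniform. Suppose that, along some line through $x\in\mathcal P_o$, the function $E[\tilde\rho^\xi]$ is not affine in any neighborhood of $x$. Then, with probability at least $1/\tilde K$, the function $\tilde\rho^\xi$ has a breakpoint exactly at $x$ along that line.*

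*For the next two parts, suppose that $h^\xi$ has a density conditional on $(p^\xi,T^\xi,W^\xi)$.*

*(ii) No uniform constant exists unless $E[\tilde\rho^\xi]$ is affine on $\mathcal P_o$.*

*(iii) Consider the empirical distribution of $K$ independent samples. Almost surely, either its expected recourse function is affine on $\mathcal P_o$, or its least uniform constant is exactly $K$.*

**Proof.** (i) Suppose that the probability is less than $1/\tilde K$. Each $\tilde\rho^\xi$ has finitely many breakpoints on the line. We can therefore choose an open interval $I$ around $x$ such that the event $\mathcal B$ of having a breakpoint in $I$ satisfies

$$\vartheta:=(\tilde K\Pr(\mathcal B))^{1/3}<1.$$

Take $d$ along the line. By Hölder's inequality and (6.1),

$$E[H^\xi1_{\mathcal B}]\le\big(E[(H^\xi)^{3/2}]\big)^{2/3}\Pr(\mathcal B)^{1/3}\le\vartheta\,E[H^\xi].$$

Integrating twice along $I$ and using Tonelli's theorem, we see that

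$$\vartheta\,E[\rho^\xi(\mu,\cdot)1_{\mathcal B^c}]-(1-\vartheta)\,E[\rho^\xi(\mu,\cdot)1_{\mathcal B}]\tag{6.2}$$

is convex on $I$ for every small $\mu$.

Let $y^*$ be a second-stage optimum, and let $y^\circ$ be the interior point from A3. For $\mu\le1$, boundedness and evaluation at $(1-\mu)y^*+\mu y^\circ$ give

$$-\mu\hat n\ln\tilde\iota\le\rho^\xi(\mu,\cdot)-\tilde\rho^\xi\le2\mu\tilde\iota\,\|p^\xi\|+\mu\hat n\ln(\iota/\mu).$$

So (6.2) remains convex when $\rho^\xi$ is replaced by $\tilde\rho^\xi$. Its first term is then affine on $I$. Hence the convex function $E[\tilde\rho^\xi1_{\mathcal B}]$ is also concave on $I$. It follows that $E[\tilde\rho^\xi]$ is affine on $I$, a contradiction.

(ii) Fix $x$ and condition on $(p^\xi,T^\xi,W^\xi)$. Almost surely, $h^\xi-T^\xi x$ avoids the finitely many proper subspaces spanned by columns of $W^\xi$. An optimal basis is then nondegenerate, so $\tilde\rho^\xi$ is affine near $x$. If a uniform constant exists, (i) shows that $E[\tilde\rho^\xi]$ is locally affine on every line. It is therefore affine.

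(iii) Fix a countable dense subset of $\mathcal P_o$, and consider the lines through pairs of its points. On each line, one sample has finitely many breakpoints. By the argument for (ii), another sample almost surely has none of them. Thus, almost surely, no two samples share a breakpoint on any of these lines.

If the sample average is not affine, then by continuity it has a breakpoint on one of the lines. This breakpoint has empirical probability $1/K$, so (i) gives $\tilde K\ge K$. We saw above that $\tilde K=K$ is valid. □

## 7. Concluding Remarks

For admissible step rules, the dependence on $Kn$ in the bounds of [8] can be improved by at most polylogarithmic factors. One scenario with low probability and high cost is enough to force it. The probabilistic assumption does not remove the dependence for the distributions in Theorem 6.1(ii)–(iii). A constant independent of the sample size may still exist at a fixed accuracy, but for a non-affine recourse function it cannot serve all accuracies.

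These are worst-case results with large constants, and they are consistent with the experiments in [9]. Our recourse cost is polynomial in $\nu$, so the sharp dependence on $K$ for uniformly bounded data is not settled here. The factor $\ln^2\nu$ comes from the number of folds, and we do not know whether it can be removed. Finally, Theorem 5.1 concerns primal Newton directions with admissible step lengths. It does not cover higher-order corrections, or first-stage models that keep information from earlier iterates, as bundle methods do [6; 10].

## Bibliography

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 140–178.

[2] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

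[3] B. Beach, R. Hildebrand, and J. Huchette, *Compact mixed-integer programming formulations in quadratic optimization*, Journal of Global Optimization, 84 (2022), pp. 869–912.

[4] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research, 26 (2001), pp. 193–205.

[5] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Mathematical Programming, 113 (2008), pp. 1–14.

[6] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer, 1993.

[7] M. Kaul and L. A. Végh, *Markov decision processes have exponential straight line complexity*, arXiv:2612.34243, 2026.

[8] S. Mehrotra and M. G. Özevin, *Convergence analysis of a weighted barrier decomposition algorithm for two stage stochastic programming*, Technical Report 2007-07, Department of Industrial Engineering and Management Sciences, Northwestern University.

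[9] S. Mehrotra and M. G. Özevin, *On the implementation of interior point decomposition algorithms for two-stage stochastic conic programs*, SIAM Journal on Optimization, 19 (2009), pp. 1846–1880.

[10] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, *New variants of bundle methods*, Mathematical Programming, 69 (1995), pp. 111–147.

[11] E. Nematollahi and T. Terlaky, *A simpler and tighter redundant Klee–Minty construction*, Optimization Letters, 2 (2008), pp. 403–414.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[14] M. J. D. Powell, *On the number of iterations of Karmarkar's algorithm for linear programming*, Mathematical Programming, 62 (1993), pp. 153–197.

[15] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research, 62 (1996), pp. 233–252.

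[16] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017), pp. 103–114.

[17] G. Zhao, *A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs*, Mathematical Programming, 90 (2001), pp. 507–536.
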